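# Cost Per Action Constrained Auctions with Almost Equal Targets

Claude

*Autonomous unpublished manuscript*

**Abstract.** When buyers with i.i.d. values share a Cost Per Action (CPA) target, the symmetric equilibrium of the second price auction extracts the first-best revenue, so a reserve price is useless. Heymann, who proved this, conjectured that the optimal reserve remains zero under asymmetry if the constraints bind.

We keep the values i.i.d., with a density on a compact interval, and let the targets differ by a factor $1+\varepsilon<2$. In the auction without reserve, we consider the equilibria in which bids are linear or one buyer wins everything.

For two buyers and every such $\varepsilon>0$, we construct distributions for which a reserve multiplies the revenue of the best of these equilibria by almost $(2+\varepsilon)/(1+\varepsilon)$, with all constraints binding. No larger factor is possible.

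We then locate the threshold for this collapse. With two buyers and competition factor $\gamma$, the best equilibrium loses at most a fraction $O(\varepsilon\gamma^{-\varepsilon/2})$ of the first-best revenue, and our examples begin where this quantity is an absolute constant. With $n\ge3$ buyers, the loss is $O_n(\varepsilon)$, uniformly in the distribution.

## 1 Introduction

Two advertisers draw their click-through rates from the same distribution, and each accepts an average cost of one dollar per click. One of them raises his target by a cent. What happens to the seller's revenue? It can fall by almost half, even if the seller picks her favorite equilibrium in bid multipliers.

Heymann [1] studied buyers who maximize expected value under an average cost constraint. For symmetric buyers, he derived an equilibrium governed by a *competition factor* $\gamma$, the ratio of the expected second highest value to the expected highest value. He showed that all mixtures of first and second price earn the same revenue, and that the optimal reserve is zero. After his Theorem 4.2, he conjectured that the latter result extends to asymmetric buyers whose constraints bind.

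Much of the later literature allows arbitrary values. There, the price of anarchy of the second price auction is 2 [2], and it is hard to approximate the best equilibrium better than this [3]. Reserves are known to help when they are buyer-specific and based on signals about values [4], and reserves per unit of value are studied in [5]. Our reserve is a single number.

Two works are closest to ours. Li and Tang [6] note that symmetric two-buyer markets can have winner-take-all equilibria next to the efficient one, and they observe sensitivity to the inputs in experiments. Alimohammadi, Mehta and Perlroth [7] reduce two-buyer equilibria to one scalar equation, which we use, and show that it need not be monotone. Our question is whether the efficient equilibrium can *disappear* under a small change of targets when values are i.i.d.

We make three contributions. First, we refute the conjecture by the largest factor possible for two buyers, and the same example breaks revenue equivalence. Second, we show that the asymmetry needed for this collapse is
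$$\varepsilon\sim\frac{2\log\log(1/\gamma)}{\log(1/\gamma)}\qquad(\gamma\to0),$$
including the constant 2. Last, we show that with any fixed number $n\ge3$ of buyers, nearly equal targets cannot cause a collapse.

## 2 Modeling Assumptions and Notations

One item is sold to $n\ge2$ bidders. Their values $v_i\ge0$ are i.i.d., with distribution $F$, mean $\mu$, and a density $f$ whose support is a compact interval. The targets satisfy
$$t=T_1\ge\dots\ge T_n=1,\qquad t=1+\varepsilon,\qquad 0<\varepsilon<1.$$

Each bidder chooses a finite bid as a function of his own value. Let $V_i=\mathbb E[v_i;\,i\text{ wins}]$, and let $P_i$ be his expected payment. In an *equilibrium*, each bidder maximizes $V_i$ subject to $P_i\le T_iV_i$. No equilibrium of any auction earns more than the first-best revenue
$$\mathrm{OPT}=\mathbb E\max_iT_iv_i.$$

Besides second price auctions with a reserve, we consider the *$\kappa$-auctions* of [1]. In these, the highest bidder wins and pays $1-\kappa$ times his bid plus $\kappa$ times the second bid.

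An equilibrium is *linear* if each bidder bids $\alpha_iv_i$. This is the form of the best reply in [1, 2], and deviations remain unrestricted. An equilibrium is *exclusive* if one bidder wins almost surely. Let $R_0$ be the supremum of the revenue over the linear and the exclusive equilibria of the second price auction without reserve. We make no claim about its other equilibria.

An exclusive equilibrium earns at most $t\mu$, and this amount is always attained with binding constraints. Indeed, let bidder 1 submit a very large constant, and let the others use the common multiplier that makes him pay $t\mu$.

**Lemma 2.1.**

(a) In a second price auction with any reserve, linear bids with $\alpha_i\ge T_i$ and $P_i=T_iV_i$ for all $i$ form an equilibrium. The condition $\alpha_i\ge T_i$ is automatic if $P_i=T_iV_i>0$.

(b) In an equilibrium of any of the auctions above, the constraint binds for every bidder who loses with positive probability.

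*Proof.* (a) This is the Lagrangian argument of [1]. The bid $\alpha_iv_i$ maximizes $\alpha_iV_i-P_i$. A feasible deviation with value $V'$ therefore satisfies $(\alpha_i-T_i)V'\le(\alpha_i-T_i)V_i$, which settles the case $\alpha_i>T_i$. If $\alpha_i=T_i$, the maximum is zero. The price then exceeds $T_iv_i$ almost surely, so feasibility forces $V'=0$. The last claim follows from $P_i\le\alpha_iV_i$.

(b) A bidder with slack could gain by bidding a large constant on a small set of values at which he sometimes loses. ∎

**Two bidders.** Let $Z=\log(v_2/v_1)$, and define the even measure $w(I)=\mathbb E[\sqrt{v_1v_2};\,Z\in I]$. If $\alpha_1/\alpha_2=e^z$, the two bidders obtain the values
$$x(z)=\int_{-\infty}^ze^{-s/2}\,w(ds),\qquad y(z)=\int_z^\infty e^{s/2}\,w(ds).$$
They pay $\alpha_2\bar y$ and $\alpha_1\bar x$, where $\bar x=\mu-x$ and $\bar y=\mu-y$. When both sometimes win, the ratio of their empirical CPAs is
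$$\varphi(z)=e^{-z}\,\frac{y\bar y}{x\bar x},\qquad\text{and}\qquad\varphi(-z)=1/\varphi(z).\tag{1}$$
By Lemma 2.1, the non-exclusive linear equilibria correspond, after scaling the multipliers, to the solutions of $\varphi(z)=t$. This is the equation of [7, Lemma 4.4].

## 3 Collapse of the Efficient Equilibrium

**Theorem 3.1 (Collapse).** Let $n=2$ and $0<g\le(\varepsilon/13)^{2/\varepsilon}$. There is a distribution with a bounded positive density on an interval $[0,H]$ and with $g/2<\gamma<2g$ such that, without reserve:

1. there is a linear equilibrium in which both bidders sometimes win and both constraints bind;
2. $R_0\le(t+g)\mu$.

The proof is in Appendix A. With equal targets, the same distribution yields $2\mu/(1+\gamma)$. The next theorem shows that a change of auction recovers the lost revenue.

**Theorem 3.2 (Recovery).** Let $n=2$, let $F$ be arbitrary, and put $r=\mu\gamma^{-1/3}$. Consider either the second price auction with reserve $r$, and set $\sigma=1$, or a $\kappa$-auction with $0\le\kappa<1$, and set $\sigma=1-\kappa$. Suppose that $\delta=(2+3/\sigma)\gamma^{1/3}<1$.

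Then in every equilibrium both constraints bind, and the revenue is at least $(1-\delta)(1+t)\mu$. The auction with reserve has a linear equilibrium.

*Proof.* The revenue is at most $3\mu$, and whenever some bid reaches $r$ the seller collects at least $\sigma r$. So each bidder bids $r$ or more with probability at most $3\gamma^{1/3}/\sigma$. By Cauchy–Schwarz,
$$\mathbb E[v;v<r]\le\int_0^r(1-F)\le\sqrt{r\,\mathbb E\min(v_1,v_2)}\le\sqrt2\,\gamma^{1/3}\mu.$$
Bidding $r$ when $v_i\ge r$, and zero otherwise, is feasible. By independence it earns at least $(1-\delta)\mu$. Thus $V_i\ge(1-\delta)\mu>0$ for both bidders, and Lemma 2.1(b) gives $P_i=T_iV_i$.

For existence, consider the continuous functions $P_i-T_iV_i$ of $\alpha\in[T_1,A]\times[T_2,A]$. The $i$th function is nonpositive at $\alpha_i=T_i$. At $\alpha_i=A$, bidder $i$ wins whenever $v_i>\max(v_{3-i},r/A)$ and then pays at least $r>5\mu$. So the function is positive there for large $A$. The Poincaré–Miranda theorem gives a common zero, and Lemma 2.1(a) applies. ∎

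**Corollary 3.3 (Gain from a Reserve Price).** For two bidders and each $t\in(1,2)$, the supremum over distributions and reserves of the ratio of equilibrium revenue to $R_0$ is $1+1/t$. It is approached with all constraints binding.

*Proof.* We always have $R_0\ge t\mu$ and $\mathrm{OPT}\le(1+t)\mu$. For the lower bound, let $g\to0$ in Theorem 3.1 and apply Theorem 3.2. ∎

**Discussion.** The distribution is a smoothed atom followed by a truncated Pareto tail of index just below $1/2$. It makes the two bidders' CPAs almost equal for all multipliers, until one bidder is almost shut out. Unequal targets can therefore be met only by near exclusion.

Revenue equivalence fails by the same factor. For fixed $\kappa<1$ and small $g$, any equilibrium of the $\kappa$-auction earns almost $(1+1/t)R_0$. We do not prove that such equilibria exist, but none can have revenue close to $R_0$.

## 4 How Far the Symmetric Results Extend

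**Theorem 4.1 (Two Bidders).** There is an absolute constant $C$ such that, for $n=2$ and every $F$,
$$R_0\ge\big(1-C\varepsilon\gamma^{-\varepsilon/2}\big)\,\mathrm{OPT}.$$

**Theorem 4.2 (Three or More Bidders).** For each $n\ge3$ there is a constant $C_n$ such that, for every $F$ and all targets in $[1,1+\varepsilon]$,
$$R_0\ge(1-C_n\varepsilon)\,\mathrm{OPT}.$$

The proofs are in Appendices B and C. Both produce equilibria with binding constraints.

**Discussion.** Since the benchmark is $\mathrm{OPT}$, these theorems limit the gain from any change of auction, including a reserve.

The hypothesis of Theorem 3.1 reads $\varepsilon g^{-\varepsilon/2}\ge13$, so it matches Theorem 4.1. To see the threshold, let $\varepsilon\to0$ with $\gamma$ within a factor two of $\varepsilon^{c/\varepsilon}$:

- If $c<2$, then $R_0/\mathrm{OPT}\to1$ for all distributions.
- If $c>2$, then $R_0/\mathrm{OPT}\to1/2$ for some distributions.

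In particular, with i.i.d. values, only extremely dispersed distributions can collapse under a small asymmetry.

Independence is essential here. Take $v_1=e^{-Z/2}$ and $v_2=e^{Z/2}$, with $Z$ uniform on $[-L,L]$. Then $w$ is flat on $[-L,L]$, and (1) gives $\varphi\equiv1$. So this one exchangeable distribution has $R_0=t\mu$ for every $t>1$. For i.i.d. values, $w$ is an autocorrelation, and an autocorrelation cannot be flat with sharp edges. The proof of Theorem 4.1 quantifies this obstruction.

## 5 Conclusion

Binding constraints do not make a zero reserve optimal, even approximately. With i.i.d. values and nearly equal targets, a zero reserve is nearly optimal at the best equilibrium for each fixed $n\ge3$. For two bidders it is nearly optimal up to a sharp threshold, beyond which half of the revenue can be lost.

Two questions remain. Can $C_n$ be chosen independently of $n$? Does the first price auction with two bidders have a loss that vanishes with $\varepsilon$, uniformly in $F$?

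## A Proof of Theorem 3.1

**The distribution.** Set
$$m=1+\frac\varepsilon t,\quad a=\frac1{1+m},\quad b=1-a,\quad\lambda=\frac{b-a}2,\quad e^{-aL}=g,\quad H=e^L.$$
Thus $b/a=m<3/2$. Let $F_0$ be the probability law proportional to
$$\delta_1+2\lambda\,v^{-1-a}\,\mathbf 1_{[1,H]}(v)\,dv.$$
We will remove the atom at the end.

Up to a constant, $w$ is the autocorrelation of $\delta_0+2\lambda e^{\lambda u}\mathbf 1_{[0,L]}du$. For $0<z<L$, its density is
$$2\lambda e^{\lambda z}+4\lambda^2\int_0^{L-z}e^{\lambda(2u+z)}du=2\lambda e^{2\lambda L}e^{-\lambda z}.$$
Constants cancel in $\varphi$ and $\gamma$, so we compute with
$$w=\theta\delta_0+e^{-\lambda|z|}\mathbf 1_{[-L,L]}dz,\qquad\theta=\frac{g^{\varepsilon/t}}{b-a}.$$
Since $\varepsilon^{-\varepsilon}\le e^{1/e}$,
$$g^{\varepsilon/t}\le\Big(\frac\varepsilon{13}\Big)^{2/t}\le\frac{e^{2/e}}{13}\varepsilon^2<\frac{\varepsilon^2}6<\frac{\varepsilon^2}{t^2m}=\frac{(b-a)^2}{ab}.$$
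Hence $c=1-1/m-a\theta$ lies in $[0,1-1/m]$.

**The CPAs are almost equal.** For $0<z<L$ and $s=L-z$, integration gives
$$y=\frac{e^{aL}-e^{az}}a,\qquad\bar x=\frac{e^{-bz}-e^{-bL}}b,$$
$$a\bar y=e^{az}-c-\frac{e^{-bL}}m,\qquad ax=e^{aL}-c-\frac{e^{-bz}}m.$$
Using $e^{-bL}\le g$, we obtain
$$e^{-z-as}\frac y{\bar x}=m\,\frac{1-e^{-as}}{1-e^{-bs}}\in[1,m],\qquad e^{as}\frac{\bar y}x\in\Big[\frac{1-g}m,\frac1{1-g}\Big].\tag{2}$$
The product of these two quantities is $\varphi$. Also $m/t=1-\varepsilon^2/t^2<1-g$. Therefore
$$\frac1t<\frac{1-g}m\le\varphi\le\frac m{1-g}<t.\tag{3}$$
By symmetry, (3) also holds on $(-L,0)$.

At $z=0$, suppose bidder 1 receives a share $p$ of the ties. Then $\varphi=q(p)/q(1-p)$, where
$$q(p)=\frac{(1-e^{-bL})/b+p\theta}{(e^{aL}-1)/a+p\theta}.$$
This function is increasing, so $\varphi$ lies between its two one-sided limits and (3) still holds. Moreover $\gamma(F_0)=q(1/2)$. We have $q(0)\ge g/m$, and (2) gives $q(1)\le g/(1-g)$. So $g/2<\gamma(F_0)<2g$.

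**Smoothing.** For $k\ge2$, spread the atom uniformly over $[1-1/k,1]$. Then mix in the uniform law on $[0,H]$ with weight $1/k$. The resulting laws $F_k$ have bounded positive densities on $[0,H]$ and converge weakly to $F_0$. In particular, $g/2<\gamma(F_k)<2g$ for large $k$.

Fix $k$ and let $z\to\infty$. Since $F_k$ has constant density near zero, bidder 2's CPA eventually equals $\alpha_2/2$. Bidder 1's CPA divided by $\alpha_2$ tends to 1. So $\varphi_k$ goes continuously from $\varphi_k(0)=1$ to the limit $2>t$. This proves the first claim.

Suppose the second claim fails for infinitely many $k$. The offending equilibria are not exclusive, so they satisfy $\varphi_k(z_k)=t$. Pass to a subsequence with $z_k\to z\in[-\infty,\infty]$.

If $|z|<L$, then along a further subsequence $x,\bar x,y,\bar y$ converge to their values under $F_0$, with some division of ties if $z=0$. This contradicts (3).

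So $|z|\ge L$. Since $\Pr(|Z|\ge L)=0$ under $F_0$, one bidder's value tends to zero. The revenue $tV_1+V_2$ is then at most $(t+o(1))\mu$, a contradiction. ∎

## B Proof of Theorem 4.1

Normalize $\mu=1$, and write $w$ also for the density of the measure $w$. Put
$$\eta=\varepsilon\gamma^{-\varepsilon/2}\ge\varepsilon,\qquad N_0=\log(1/\gamma),\qquad\nu=\min(1,N_0).$$
All implied constants are absolute. We fix a constant $K$ that is large compared with them, and we may assume $\eta\le1/K$.

Let $z_{\max}\le\infty$ be the upper end of the support of $Z$. Let $z_*$ be the first point of $(0,z_{\max})$ at which $\varphi\in\{t,1/t\}$, or $z_{\max}$ if there is none. In the first case, $z_*$ or $-z_*$ is a linear equilibrium. In the second, we use the exclusive equilibrium. Either way the revenue is at least $(x+y)(z_*)\ge1$, while $\mathrm{OPT}\le t\,(x+y)(0)$. So it suffices to prove
$$\Lambda:=(x+y)(0)-(x+y)(z_*)\lesssim\eta.$$
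Since $x(0)=y(0)=1/(1+\gamma)$, we have $\Lambda\le\tanh(N_0/2)\le\nu$. We may therefore assume $\nu\ge K\varepsilon$.

**Step 1: change of coordinates.** Let $z_1$ be the smaller of $z_*$ and the first point at which $y=1/4$. On $[0,z_1]$ we have $|\log\varphi|\le\varepsilon$ and $|\varphi-1|\le\varepsilon$. Define
$$A=\log\frac x{\bar x},\quad B=\log\frac y{\bar y},\quad N=\frac{A+B}2,\quad\omega=\frac1{4\sinh N},\quad\zeta=\log\frac{y\bar y}{x\bar x}=z+\log\varphi.$$
From $x'=e^{-z/2}w$ and $y'=-e^{z/2}w$ we get, almost everywhere,
$$A'=\varphi|B'|,\qquad N'=\tfrac12(\varphi-1)|B'|,\qquad w=\sqrt\varphi\,xy\,e^{-N}|B'|,$$
$$\zeta'=\big[2xy(1-e^{-2N})+(\varphi-1)(2x-1)\big]\,|B'|.$$
The last identity uses $x+y-1=xy(1-e^{-2N})$.

We have $\int_0^{z_1}|B'|\le N_0+\log3$, with equality if $y(z_1)=1/4$. Consequently
$$|N-N_0|\le\tfrac\varepsilon2(N_0+\log3)\le\tfrac12N_0,\qquad\text{so}\qquad\omega(0)\lesssim\gamma^{-\varepsilon/2}\,\omega(z_1).\tag{4}$$
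Since $xy\ge1/8$, it follows that
$$\zeta'\asymp\nu|B'|,\qquad w=\big(1+O(\varepsilon/\nu)\big)\,\omega\zeta',\qquad|(\log\omega)'|\lesssim\frac\varepsilon{\nu^2}\,\zeta'.\tag{5}$$

Put $\ell=\min(1,z_1/2)$. Integrating the first relation and using $|\zeta-z|\le\varepsilon$ shows that $\ell\lesssim\nu$, and that $\ell\gtrsim\nu$ if $y(z_1)=1/4$. We claim that
$$\Lambda\lesssim\ell\int_0^{z_1}e^{s/2}w(s)\,ds.\tag{6}$$
If $z_1=z_*$, this follows from $\Lambda=\int_0^{z_1}(1-e^{-s})e^{s/2}w$. Otherwise the integral in (6) is at least $1/4$, and $\Lambda\le\nu\lesssim\ell$.

The integral is at most 1, so we may assume $\rho:=\varepsilon/\ell\le1/K$.

**Step 2: the smoothed density is flat.** Let $W=w*k$, where $k(s)=\ell^{-1}(1-|s|/\ell)^+$. The estimates above extend to $[-z_1,z_1]$ by symmetry. By (5), $\log\omega$ varies by $O(\varepsilon\ell/\nu^2)=O(\rho)$ over distances up to $2\ell$.

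For $|z|\le z_1-\ell$, integration by parts and $|\zeta(s)-s|\le\varepsilon$ give $\int k(z-s)\zeta'(s)\,ds=1+O(\rho)$. Hence
$$W(z)=(1+O(\rho))\,\omega(z)\qquad(|z|\le z_1-\ell).\tag{7}$$

Independence now enters. The function $w$ is the autocorrelation of $h(u)=e^{3u/2}f(e^u)$. So $W(z-z')=\langle G_z,G_{z'}\rangle$, where the $G_z\in L^2$ are the translates of $h*\ell^{-1}\mathbf 1_{[0,\ell]}$. By (7),
$$\|G_\ell-G_0\|^2=2\big(W(0)-W(\ell)\big)\lesssim\rho\,\omega(0).$$
Cauchy–Schwarz gives, for **every** real $z$, the bounds $0\le W(z)\le W(0)$ and
$$|W(z+\ell)-W(z)|\lesssim\sqrt\rho\,\omega(0),\tag{8}$$
$$|W(z+\ell)-2W(z)+W(z-\ell)|\lesssim\rho\,\omega(0).\tag{9}$$
Finally, $\int e^{s/2}w=1$ gives
$$W(z)\le\ell^{-1}e^{-(z-\ell)/2}.\tag{10}$$

**Step 3: the case $z_1\ge2$.** Here $\ell=1$, $\rho=\varepsilon$ and $\nu\gtrsim1$. Integrating with respect to $\zeta$ in (6) and using (5) gives $\Lambda\lesssim\omega(z_1)e^{z_1/2}$.

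Both $W(z_1-2)$ and $W(z_1-1)$ equal $(1+O(\varepsilon))\omega(z_1)$. By (4) and (9), all second differences of $W$ are $O(\eta\,\omega(z_1))$. Thus, for integers $j\ge0$,
$$W(z_1+j)\ge\big(1-O((j+2)^2\eta)\big)\,\omega(z_1).$$
For some $j\asymp\eta^{-1/2}$ the right side is at least $\omega(z_1)/2$. Then (10) gives $\Lambda\lesssim e^{-j/2}\lesssim\eta$.

**Step 4: the case $z_1<2$.** Here $z_1=2\ell$. With $\omega_0=\omega(0)$, (5) and (6) give $\Lambda\lesssim Q:=\omega_0\ell^2$.

Let $L=2N_0$ and $\psi(s)=\sinh(|s|/2-N_0)$. From the values of $x(0)$ and $y(0)$,
$$\int\psi w=-\tanh(N_0/2)=\omega_0\int_{-L}^L\psi,\qquad\int|\psi|\,w\le\int\cosh(|s|/2-N_0)\,w=1.$$

For $|s|\ge\ell$ we have $\psi*k=(1+O(\ell^2))\psi$. On $[-\ell,\ell]$, which has $w$-mass $O(\omega_0\ell)$, we have $|\psi*k-\psi|\lesssim\ell\cosh N_0$. Since $\omega_0\cosh N_0\lesssim1/\nu$, these facts and (7) yield
$$\int\psi\cdot\big(W-W(0)\mathbf 1_{[-L,L]}\big)\lesssim\frac{\ell^2}\nu+\rho\nu.\tag{11}$$
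The integrand is nonnegative everywhere. On the set
$$E=\{s>0:\ W(0)/4\le W(s)\le3W(0)/4\}$$
it is at least $W(0)|s-L|/8$.

For each $u\in[0,\ell]$, the sequence $W(u+j\ell)$ starts near $W(0)$ by (7) and tends to zero by (10). By (8), it has $\gtrsim\rho^{-1/2}$ terms in $[W(0)/4,3W(0)/4]$. So $|E|\gtrsim\ell/\sqrt\rho$, and the left side of (11) is $\gtrsim\omega_0|E|^2\gtrsim Q/\rho$.

Using $\ell\lesssim\nu$ and $\nu\omega_0\le1/4$, we conclude that
$$Q\lesssim\frac{\varepsilon\ell}\nu+\frac{\varepsilon^2\nu\omega_0}Q\lesssim\varepsilon+\frac{\varepsilon^2}Q.$$
Hence $\Lambda\lesssim Q\lesssim\varepsilon\le\eta$. ∎

## C Proof of Theorem 4.2

Write $M=\mathbb E\max_iv_i$, so that $\mathrm{OPT}\le tM$. Define
$$V=\frac Mn,\qquad X=\mathbb E\big[vF(v)^{n-2}(1-F(v))\big],\qquad U=\int_0^\infty F^{n-1}(1-F).$$
Under truthful bids, each bidder obtains $V$, pays $(n-1)X=\gamma V$, and has surplus $U=(1-\gamma)V$.

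Implied constants now depend only on $n$. Fix a sufficiently small $\tau=\tau(n)>0$, and put $\delta=10^7n^2\varepsilon$.

**Step 0: the case of $\gamma$ close to 1.** We first show that $R_0\ge\gamma M$ always holds. Apply Brouwer's theorem to the projection of $(\alpha_i-P_i+T_iV_i)_i$ onto $\prod_i[T_i,A]$. At a fixed point, every constraint holds, and it binds unless $\alpha_i=A$.

If all constraints bind for some $A$, we have a linear equilibrium with all $\alpha_i\ge1$. It earns at least $\gamma M$.

Otherwise, for every large $A$ some bidder has multiplier $A$. He wins whenever his value is highest and pays at most $t\mu$ in expectation, so the other multipliers stay bounded. As $A\to\infty$, his probability of winning tends to 1. Hence $t\mu\ge\mathbb E\max_{j<n}v_j\ge\gamma M$, and the exclusive equilibrium suffices.

The theorem follows when $1-\gamma=O(\varepsilon)$. We may thus assume
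$$\delta\le\frac{\tau^{2n+1}}{4n^4}(1-\gamma).\tag{12}$$

**Claim.** There is $d\in(0,\delta]$ with the following property. Whenever the largest multiplier is $e^d$ times the smallest, each bidder with the largest has a CPA more than $t$ times that of each bidder with the smallest.

**Step 1: comparing the extreme bidders.** Relabel and scale so that $\alpha_1=e^d$, $\alpha_2=1$, and $\alpha_j=e^{a_j}$ with $0\le a_j\le d\le\delta$. By (12), every bidder's surplus $U_i=\alpha_iV_i-P_i$ satisfies
$$U_i\ge U-(e^\delta-1)\gamma V\ge(1-\tau)U.\tag{13}$$
Define the nondecreasing function
$$\Omega(a)=\mathbb E\big[vF(v)^{n-2}\big(F(e^av)-F(v)\big)\big].$$

Compare with truthful bidding. Bidder 1 keeps all his wins. He also wins when his value is second highest and he outbids the bidder with the highest value. Bidder 2 gains no wins, and he loses when his value is highest but the runner-up outbids him. Summing over the identity of the other bidder gives $V_2\le V$ and
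$$V_1-V_2\ge2\Omega(d)+\sum_{j\ge3}\big(\Omega(a_j)+\Omega(d-a_j)\big).\tag{14}$$

Let $p=\max_{j\ge3}\alpha_jv_j$ and $X_\delta=\mathbb E[vF(e^\delta v)^{n-2}(1-F(v))]$. Then
$$U_1-U_2=\mathbb E\max(e^dv_1,p)-\mathbb E\max(v_1,p)\le(e^d-1)\,\mathbb E[v_1;e^dv_1>p]\le(e^d-1)(V_1+X_\delta).$$
So $P_1-P_2\ge V_1-V_2-(e^d-1)X_\delta$, and therefore
$$P_1V_2-P_2V_1\ge(1-\tau)U(V_1-V_2)-(e^d-1)X_\delta V.\tag{15}$$

We will find $d\in[10^{-4}\delta,\delta]$, independent of the $a_j$, for which the right side is at least $dXV/100$. Since $P_2\le2nX$ and $V_1\le nV$, the ratio of the CPAs is then at least $1+d/(200n^2)>t$. This will prove the Claim.

Chebyshev's integral inequality, in the quantile $q=F(v)$ with weight $1-q$, gives $X_\delta\le\mathbb E[v(1-F(v))]\le n^2X$. If $U\Omega(\delta)\ge2n^2\delta XV$, then $d=\delta$ works by (14) and (15). So assume
$$\Omega(\delta)<\frac{2n^2\delta X}{1-\gamma}.\tag{16}$$

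**Step 2: $F$ varies slowly.** Restricting the expectation in $\Omega(\delta)$ to $[v,e^\delta v]$ gives
$$\Omega(\delta)\ge\frac{v\,\big(F(e^\delta v)-F(v)\big)^n}{n(n-1)}.$$
By (12) and (16), $F(e^\delta v)-F(v)\le\tau^2$ for all $v\ge\tau X/2$. Let $v_0$ be the least $v\ge\tau X$ with $F(v)\ge\tau$. Then
$$F(e^{\pm\delta}v)=(1+O(\tau))F(v)\qquad(v\ge v_0).\tag{17}$$
The median is at most $8\,\mathbb E[v(1-F(v))]=O(X)$, so $\mathbb E[v;v<v_0]=O(\tau X)$. In particular, $X_\delta\le(1+O(\tau))X$.

**Step 3: near ties are frequent.** We show that, for all $0<a\le\delta$,
$$\int_0^a\Omega\ge\frac{Ia^2}2,\qquad I=(1-O(\tau))\max\Big\{\frac{XV}{2U+(n-2)X},\ \frac{0.69(n-1)X^2}U\Big\}.\tag{18}$$
Define
$$h(u)=e^{3u/2}f(e^u)F(e^u)^{n/2-1}\mathbf 1_{e^u\ge v_0},\qquad G(u)=\frac1a\int_u^{u+a}h.$$
With $v,v'$ independent draws from $F$, (17) gives
$$\|G\|^2=\frac2{a^2}\int_0^a\mathbb E\Big[\sqrt{vv'}\,\big(F(v)F(v')\big)^{n/2-1};\ v_0\le v<v'<e^bv\Big]db\le(1+O(\tau))\frac2{a^2}\int_0^a\Omega.$$
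It remains to bound $\|G\|^2$ from below in two ways.

*First bound.* The autocorrelation $W$ of $G$ satisfies $0\le W\le W_0:=\|G\|^2$. Put $J_\pm=\int_0^\infty e^{\pm s/2}W$, and choose $L$ with $J_+=2W_0(e^{L/2}-1)$. As in the bathtub principle [8],
$$\int_0^\infty\big(W-W_0\mathbf 1_{[0,L]}\big)\big(e^{-s/2}-e^{s/2-L}\big)\,ds\le0.$$
So $J_-\le2W_0(1-e^{-L/2})$, which means $1/J_--1/J_+\ge1/(2W_0)$.

Since $J_\pm=\frac12\int e^{\pm|s|/2}W$, replacing $G$ by $h$ changes $J_\pm$ by a factor $e^{O(\delta)}$. For $h$, the two integrals are
$$\mathbb E\big[v\,(F(v)F(v'))^{n/2-1};\,v_0\le v<v'\big]\ge(1-O(\tau))X,$$
$$\mathbb E\big[v\,(F(v)F(v'))^{n/2-1};\,v_0\le v'<v\big]\le2V/n.$$
Also $1/X-n/(2V)\ge1/(4X)$, because $V\ge(n-1)X$ and $n\ge3$. The errors therefore remain relative, and $W_0\ge(1-O(\tau))XV/(2V-nX)$. This is the first term of (18).

*Second bound.* Let $\psi(u)=\big(e^uF(e^u)^{n-1}(1-F(e^u))\big)^{1/2}$, so that $\|\psi\|^2=U$. By (17), $\psi(u)\ge(1-O(\tau))\psi(s)$ whenever $s-a\le u\le s$ and $e^s\ge v_0$. Hence
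$$\langle G,\psi\rangle\ge(1-O(\tau))\,\mathbb E\big[vF(v)^{n-3/2}(1-F(v))^{1/2};\,v\ge v_0\big]\ge(1-O(\tau))\,m_nX,$$
where $m_n=n(n-1)\int_0^1q^{n-3/2}(1-q)^{1/2}dq$. The last step is Chebyshev's inequality for the increasing functions $F^{-1}(q)$ and $\sqrt{q/(1-q)}$, with weight $q^{n-2}(1-q)$.

We have $m_3=3\pi/8$ and $m_{n+1}/m_n=(n-\frac12)/(n-1)\ge\sqrt{n/(n-1)}$. So $m_n^2\ge0.69(n-1)$, and Cauchy–Schwarz completes the proof of (18).

**Step 4: choosing $d$.** Put $c_n=2.2+(n-2)/2$. We find $d\in[10^{-4}\delta,\delta]$ for which the right side of (14) is at least $c_nId$ for all $a_j$. Rescale so that $I=\delta=1$, and put $a_0=10^{-4}$. By (18) and monotonicity, $\Omega(a)\ge a/2$ on $[0,1]$.

If $\Omega(d)\ge1.1d$ for some $d\in[a_0,1]$, that $d$ works.

Otherwise $\Omega(b)\le1.1\max(b,a_0)$ on $[0,1]$. Then $\Omega(a)\ge0.75a$ for all $a\in[15a_0,1]$, since a violation would give
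$$\int_0^a\Omega\le\int_0^a\min(0.75a,1.1b)\,db+1.1a_0^2<\frac{a^2}2.$$
Similarly, $\Omega(d)\ge0.99d$ for some $d\in[0.1,1]$, since otherwise $\int_0^1\Omega<0.496$. For this $d$, the right side of (14) is at least
$$1.98d+0.75(n-2)(d-15a_0)\ge c_nd.$$

We now return to the original scale and use $V=U+(n-1)X$.

- If $U\ge nX/2$, the first term of the maximum in (18), multiplied by $c_nU/(XV)$, is at least $\frac{n(n+2.4)}{8(n-1)}\ge1.0125$.
- If $U<nX/2$, the second term, multiplied by the same factor, is at least $2.7\cdot\frac{0.69(n-1)}{1.5n-1}>1.06$.

So the right side of (15) is at least $(0.0125-O(\tau))\,dXV\ge dXV/100$. The Claim follows.

**Step 5: the equilibrium.** Restore the original labels, and let
$$D=\Big\{z\in\mathbb R^n:\ \sum_iz_i=0,\ \ \max_iz_i-\min_iz_i\le d\Big\}.$$
At the multipliers $e^{z_i}$, define $\Phi_i(z)=\log\big(P_i/(T_iV_i)\big)$. By (13), every bidder sometimes wins, so $\Phi$ is continuous on $D$. Brouwer's theorem, applied to the projection of $z-\Phi(z)$ onto $D$, gives a point $z$ with
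$$\langle\Phi(z),z'-z\rangle\ge0\qquad\text{for all }z'\in D.$$

Suppose $\max_iz_i-\min_iz_i=d$. Lower all the largest coordinates slightly and equally, and raise all the smallest equally, preserving the sum. By the Claim, this violates the inequality.

So $z$ lies in the relative interior of $D$, and all the $\Phi_i(z)$ are equal. A common rescaling of the multipliers makes every constraint bind, and Lemma 2.1(a) gives a linear equilibrium. Its revenue is
$$\sum_iT_iV_i\ge e^{-d}M\ge\frac{e^{-\delta}}t\,\mathrm{OPT}\ge(1-C_n\varepsilon)\,\mathrm{OPT}.\qquad∎$$
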